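# Distributional limits of graph cuts on point clouds: the threshold $n\varepsilon^5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit laws for optimal balanced graph cuts are known when the data are binned on a fixed grid. For the neighbourhood graph of the sample itself, with radius $\varepsilon\to0$, the available results concern consistency and rates. We study the fluctuations of the optimal Ratio Cut and Cheeger Cut values of this graph. The $n$ points are drawn from a smooth density on the $d$-dimensional torus with a unique nondegenerate continuum cut. After centring and multiplication by $\sqrt{n\varepsilon}$, the optimal value is asymptotically normal, with an explicit variance, if $n\varepsilon^5\to\infty$. All its subsequential limits are non-Gaussian if $n\varepsilon^5$ tends to a positive constant, and it tends to zero if $n\varepsilon^5\to0$. For $d\le3$, and in every dimension for flat cuts such as planes of symmetry, this covers all radii down to a polylogarithmic multiple of the connectivity threshold. For curved cuts in dimension $d\ge4$, the first two statements need $n\varepsilon^{d+1}$ to exceed a power of $\log n$. The main step shows that, in the Gaussian regime, every misclassified point lies within $o(\varepsilon)$ of the continuum interface. A consistent variance estimator leads to asymptotic tests.

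## 1 Introduction

A balanced graph cut splits a data set in two by removing edges of small total weight from a neighbourhood graph, with a penalty for groups of unequal size. Its optimal value measures how strongly the data are clustered. A test or confidence statement based on this value requires its sampling distribution.

Consider the graph that joins $n$ random points in dimension $d$ when they are within distance $\varepsilon\to0$. Convergence of its optimal cut to a continuum isoperimetric problem was proved by García Trillos, Slepčev, von Brecht, Laurent and Bresson (2016) and by Müller and Penrose (2020). García Trillos, Murray and Thorpe (2022) obtained rates. Limit laws have been found for three simplified problems.

- **Fixed partition.** García Trillos, Slepčev and von Brecht (2017) proved a central limit theorem, at rate $\sqrt{n\varepsilon}$, for the cut induced by a given smooth set. There is no optimization.
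- **Spectral relaxation.** C. Li, García Trillos, H. Li and Suchan (2025) proved central limit theorems for graph Laplacian eigenvalues when $n\varepsilon^{d+4}\gg\log^2n$.
- **Fixed discretization.** H. Li, Munk and Suchan (2024) found the limit law of the exact optimal cut after binning the sample into a fixed number of cells. They asked whether a limit law survives when the resolution grows with $n$.

We answer this question at full resolution, where there is no binning, the radius shrinks, and the minimum runs over all partitions of the sample. A finite-dimensional delta method is then unavailable. The answer also differs from the one for a fixed partition, which is Gaussian at all the radii considered here.

### 1.1 Informal statement of the main theorem

Let $\mathrm{XC}(\mathcal G_n)$ be the rescaled optimal Ratio Cut or Cheeger Cut value, and put
$$Z_n=\sqrt{n\varepsilon}\,\bigl(\mathrm{XC}(\mathcal G_n)-\mathbb E\,\mathrm{XC}(\mathcal G_n)\bigr).$$

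**Theorems 3.1 and 3.2 (informal).** *Under the assumptions of Section 2:*

1. *If $n\varepsilon^5\to\infty$, then $Z_n\xrightarrow{D}\mathcal N(0,\tau^2)$ with an explicit $\tau^2>0$.*
2. *If $n\varepsilon^5\to c\in(0,\infty)$, then $Z_n$ is tight, and every subsequential limit is nondegenerate and non-Gaussian.*
3. *If $n\varepsilon^5\to0$, then $Z_n\to0$ in probability.*

The exponent has a simple heuristic explanation. Moving the interface by $\varepsilon$ costs about $\varepsilon^2$ and exposes it to fresh noise of size $(n\varepsilon)^{-1/2}$. These quantities balance when $n\varepsilon^5\asymp1$. For $d\ge5$ all radii above the connectivity threshold fall in the first regime. For flat cuts we therefore obtain a central limit theorem even on graphs of polylogarithmic degree.

On such sparse graphs, the usual bounds on the difference between discrete and continuum energies are far larger than $\varepsilon^2$. Comparing these energies does not locate the minimizer well enough. We instead deform the sample by flows that preserve its law, which shows that the optimal cut is almost stationary. Dembin, Elboim, Hadas and Peled (2024) combined such an invariance with concentration, scale by scale, for height functions with an exactly quadratic energy. Here there is neither a height function nor a quadratic energy to begin with. Our additional ingredient is a flow whose strain nearly vanishes on the interface, modelled on the Kirchhoff–Love bending of a plate. The unknown microscopic structure of the cut then produces errors that are small multiples of the displacement being estimated, and these can be absorbed.

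Two further ideas are borrowed. Identity (A.6) is the calibration of a nonlocal perimeter by a foliation, as in Cabré (2020) and Pagliari (2020). The third regime is treated by averaging and hypercontractivity, following Benjamini, Kalai and Schramm (2003); see Dembin and Garban (2023) for lattice minimal surfaces.

### 1.2 Outline

Section 2 sets up the model and Section 3 states the results. Section 4 contains an example and the statistical consequences. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Modelling and assumptions

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We always assume the following.

**(M1)** $X=(X_1,\dots,X_n)$ is an i.i.d. sample from $\nu=\rho\,dx$, where $\rho$ is smooth and positive on $\mathbb T$. The function $\eta:\mathbb R^d\to[0,\infty)$ is smooth, radial, nonincreasing in $|z|$ and supported in the unit ball, with $\eta(0)>0$.

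**(M2)** The radius $\varepsilon=\varepsilon_n$ satisfies $\varepsilon\to0$ and $n\varepsilon^d\ge(\log n)^{25d}$ for large $n$.

**Definition 1.** Let $b(p)=p(1-p)$ for Ratio Cut and $b(p)=\min\{p,1-p\}$ for Cheeger Cut. For $S\subset\{1,\dots,n\}$ put
$$\mathrm{MC}_S=\frac1{n^2\varepsilon^{d+1}}\sum_{i\in S,\,j\notin S}\eta\Bigl(\frac{X_i-X_j}{\varepsilon}\Bigr),\qquad \mathrm{XC}_S=\frac{\mathrm{MC}_S}{b(|S|/n)},\qquad \mathrm{XC}(\mathcal G_n)=\min_{0<|S|<n}\mathrm{XC}_S .$$

**Definition 2.** With $\sigma=\frac12\int\eta(z)|z_1|\,dz$, the continuum cut value is
$$J_*=\min_{0<\nu(A)<1}\frac{\mathrm{Per}(A)}{b(\nu(A))},\qquad \mathrm{Per}(A)=\sigma\int_{\partial^*A}\rho^2 ,$$
where $A$ ranges over sets of finite perimeter and $\partial^*A$ is the reduced boundary.

Let $A_*$ be a minimizer with smooth boundary $\Sigma$, and put $p_*=\nu(A_*)$. Write $s$ for the signed distance to $\Sigma$, negative in $A_*$, and $N=\nabla s$. For $\phi\in C^\infty(\Sigma)$ define
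$$\mathcal H=\sigma\rho^{-1}\operatorname{div}(\rho^2N),\qquad \mathcal L\phi=-\sigma\operatorname{div}_\Sigma(\rho^2\nabla\phi)+\rho\,(\partial_s\mathcal H)\,\phi,\qquad \langle\phi\rangle=\int_\Sigma\rho\phi .$$
Here $\mathcal H$ is the weighted mean curvature of the level sets of $s$, and $\mathcal L$ is the Jacobi operator. By minimality, $\mathcal H$ equals a constant $\lambda$ on $\Sigma$.

We speak of the *kink case* for Cheeger Cut with $p_*=\frac12$, where minimality gives $|\lambda|\le J_*$. Otherwise we speak of the *smooth case*, where $\lambda=J_*b'(p_*)$.

**(M3)** The minimizer $A_*$ is unique up to complements and null sets, and $\Sigma$ is smooth. In the smooth case, $\int_\Sigma\phi\mathcal L\phi-J_*b''(p_*)\langle\phi\rangle^2>0$ for all $\phi\ne0$. In the kink case, $|\lambda|<J_*$ and $\int_\Sigma\phi\mathcal L\phi>0$ for all $\phi\ne0$ with $\langle\phi\rangle=0$.

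**(M4)** One of the following holds.

- **(F)** The interface is flat, in the sense that $\nabla^2s=0$ and $\partial_s\rho=0$ on $\Sigma$.
- **(C)** The interface is arbitrary, and $n\varepsilon^{d+1}\ge(\log n)^{25d}$ for large $n$.

Assumption (M3) is the analogue of a unique minimum with positive definite Hessian in M-estimation. Condition (F) holds if $\Sigma$ is fixed pointwise by a reflection that preserves $\rho$. For $d\le3$, condition (C) is automatic when $n\varepsilon^5$ is bounded away from zero.

## 3 Main results

All statements also hold along subsequences of sample sizes.

### 3.1 Limiting distributions for graph cuts

The first result needs no assumption on the continuum minimizers.

**Theorem 3.1.** *Under (M1) and (M2), $\limsup_n\mathbb EZ_n^2<\infty$. If moreover $n\varepsilon^5\to0$, then $\mathbb E|Z_n|\to0$.*

Put $\Psi(t)=\int_{\{z_1>t\}}\eta(z)\,dz$ and
$$\tau^2=\frac{2}{b(p_*)^2}\int_0^1\Psi(t)^2\,dt\int_\Sigma\rho^3 .$$

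**Theorem 3.2.** *Assume (M1)–(M4).*

*(i) If $n\varepsilon^5\to\infty$, then $Z_n\xrightarrow{D}\mathcal N(0,\tau^2)$.*

*(ii) If $n\varepsilon^5\to c\in(0,\infty)$, then every subsequential limit $Z$ of $Z_n$ is nonconstant and satisfies $z^{-2}\log\mathbb P(Z>z)\to-\infty$ as $z\to\infty$. In particular, $Z$ is not Gaussian.*

Passing to subsequences along which $n\varepsilon^5$ converges in $[0,\infty]$ gives the following criterion.

**Corollary 3.3.** *Assume (M1)–(M3), and also (M4) if $d\ge4$. Then $Z_n$ converges to a nondegenerate normal law if and only if $n\varepsilon^5\to\infty$.*

On a fixed grid, H. Li, Munk and Suchan (2024) found a non-Gaussian limit for Cheeger Cut when the two optimal volumes are equal. No such exception occurs in Theorem 3.2(i), because the volumes fluctuate on the smaller scale $n^{-1/2}$.

### 3.2 Locating the optimal partition

Let $S_*=\{i:X_i\in A_*\}$. Let $\hat S$ be any measurably chosen optimal partition, replaced by its complement if necessary so that $|\hat S\triangle S_*|\le n/2$. Put $\hat p=|\hat S|/n$ and
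$$H_n=\max\{\operatorname{dist}(X_i,\Sigma):i\in\hat S\triangle S_*\},\qquad\max\emptyset=0 .$$

**Theorem 3.4.** *Assume (M1)–(M4). If $\liminf n\varepsilon^5>0$, then $H_n=O_{\mathbb P}(\varepsilon)$. If $n\varepsilon^5\to\infty$, then $H_n=o_{\mathbb P}(\varepsilon)$.*

Above the threshold, the optimal cut thus recovers the interface uniformly, with an error smaller than the radius of the graph.

## 4 Applications

### 4.1 A bimodal model in every dimension

**Example 1.** Let $\rho$ depend only on $x_d$ and have period $\frac12$. Suppose that its minimum $\rho_0<1$ is attained only at $x_d\in\{0,\frac12\}$, with $\rho''(0)>0$.

The substitution $y_d=\int_0^{x_d}\rho$ maps $\nu$ to Lebesgue measure. If it maps $A$ to $B$, then $\mathrm{Per}(A)$ is at least $\sigma\rho_0^2$ times the area of $\partial^*B$. Equality requires $\partial^*A\subset\{\rho=\rho_0\}$ up to a set of zero area. On the torus, the area of $\partial^*B$ is at least $8|B|(1-|B|)$, by Steiner symmetrization and the inequality of Hadwiger (1972) for the cube.

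Hence $A_*=\{0<x_d<\frac12\}$ is the unique minimizer for both cuts. Moreover $\lambda=0$ and $\mathcal L=-\sigma\rho_0^2\Delta+2\sigma\rho_0\rho''(0)$, so (M3) and (F) hold. For $d\ge5$, the limit in this model is Gaussian at every radius allowed by (M2).

### 4.2 Asymptotic testing

Let $c_i$ be the part of $\mathrm{MC}_{\hat S}$ contributed by edges at $X_i$, so that $\sum_ic_i=2\,\mathrm{MC}_{\hat S}$. Define
$$\hat\tau^2=\frac{n\varepsilon}{b(\hat p)^2}\sum_{i=1}^nc_i^2 .$$

**Corollary 4.1.** *In the setting of Theorem 3.2(i), $\hat\tau^2\to\tau^2$ in probability, and so $Z_n/\hat\tau\xrightarrow{D}\mathcal N(0,1)$.*

This gives confidence intervals for $\mathbb E\,\mathrm{XC}(\mathcal G_n)$ from a single optimal cut. For two independent samples with the same size and radius, consider
$$\frac{\sqrt{n\varepsilon}\,\bigl(\mathrm{XC}(\mathcal G_n)-\mathrm{XC}(\mathcal G_n')\bigr)}{\sqrt{\hat\tau^2+\hat\tau'^2}} .$$
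If both samples come from one distribution satisfying the assumptions, the centrings cancel and this statistic is asymptotically standard normal. If they come from two such distributions with different values $J_*$, its absolute value tends to infinity in probability.

## 5 Conclusion and discussion

The optimal cut of a point cloud fluctuates like the cut of the fixed continuum partition when $n\varepsilon^5\to\infty$. Otherwise the optimization changes the limit. For a fixed set, García Trillos, Slepčev and von Brecht (2017) obtain confidence intervals for the continuum perimeter by taking $n\varepsilon^5\to0$, which makes the bias negligible. Theorem 3.1 shows that their Gaussian approximation does not extend to the optimized value in that range. Our limits are centred at the expectation.

Several questions remain open.

- We do not identify the critical law or prove that it is unique. We expect it to be the ground state energy of an elastic interface in a Gaussian potential.
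- Below the threshold, we do not determine the true size of the fluctuations.
- For curved interfaces in dimension $d\ge4$, we do not know whether (C) can be removed. For $d=4$ it costs only a logarithmic factor.
- We do not treat discontinuous kernels, domains with boundary, or degree-based balancing terms such as that of Normalized Cut.

## A Appendix

Section A.1 transfers the problem to the continuum, and Section A.2 proves Theorem 3.1. Sections A.3–A.6 prove Theorem 3.4, from which Section A.7 derives the remaining results.

Throughout, $n$ is large, $L=\log n$ and $\delta=L^{-11}$. We write $J=\mathrm{XC}(\mathcal G_n)$, $\nu_n$ for the empirical measure, and $|B|$ for the volume of $B\subset\mathbb T$. An argument, as in $J(x)$, means that the sample is replaced by the configuration $x$. Positive constants $C,c$ depend only on the model unless indicated otherwise.

An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. Our statistics are polynomially bounded, so such complements contribute negligibly to moments. We omit these contributions.

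### A.1 Preliminaries

Let $g\ge0$ be bounded on $\mathbb T$. Call $G$ *$g$-Lipschitz* on $\mathcal B\subset\mathbb T^n$ if
$$|G(x)-G(x')|\le\sum_{i:\,x_i\ne x_i'}\bigl(g(x_i)+g(x_i')\bigr),\qquad x,x'\in\mathcal B. \tag{A.1}$$

**Lemma A.1.** *Such a function has a $g$-Lipschitz extension $\tilde G$ to $\mathbb T^n$, and*
$$\mathbb P\bigl(|\tilde G(X)-\mathbb E\tilde G(X)|>z\bigr)\le2\exp\Bigl(-\frac{cz^2}{n\nu(g^2)+\|g\|_\infty z}\Bigr).$$

*Proof.* The right side of (A.1) is a pseudometric $D(x,x')$. Take $\tilde G(x)=\inf_{x'\in\mathcal B}\{G(x')+D(x,x')\}$, as in Combes (2015). The increments of its Doob martingale are bounded by $g(X_i)+\nu(g)$, so Bernstein's inequality for martingales applies. ∎

**Cells.** Partition $\mathbb T$ into cells of diameter at most $C\delta\varepsilon$. For Theorem 3.1 we use cubes of side $\asymp\delta\varepsilon$. Under (M3) and (M4) we adapt the cells to $\Sigma$.

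Put $U_w=\{|s|\le w\}$, let $\pi$ be the projection onto $\Sigma$, and fix $r_0$ such that $(\pi,s)$ are smooth coordinates on $U_{2r_0}$. Write $\Sigma$ as a finite union of bi-Lipschitz images of $[0,1]^{d-1}$ with disjoint interiors.

- A *column of size* $r=2^{-j}$ is the part of $U_{r_0}$ lying over the image of a dyadic cube of side $r$.
- A *layer* is a set $\{j\theta\le s<(j+1)\theta\}\subset U_{r_0}$. Here $r_0/\theta$ is an integer, $\theta\asymp\delta\varepsilon$ in case (F), and $\theta\asymp\delta\varepsilon^2$ in case (C).
- A *tile of size* $r$ is the intersection of a layer with a column of size $r$.

The cells in $U_{r_0}$ are the tiles of one size $\asymp\delta\varepsilon$. The other cells are chosen with volume at least $c(\delta\varepsilon)^d$.

Every cell contains at least $c\delta^dL^{25d}$ points on average. By Chernoff's bound, the following event is overwhelming:
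$$\Omega=\{|\nu_n(Q)/\nu(Q)-1|\le\delta\text{ for every cell }Q\}.$$
On $\Omega$, put $\tilde\rho=\rho\,\nu_n(Q)/\nu(Q)$ on each cell $Q$. Split $Q$ into pieces of equal $\nu$-mass, one for each of its sample points, and let $T$ send each piece to its point. Then $T$ maps $\tilde\rho\,dx$ to $\nu_n$. Set
$$A=T^{-1}\{X_i:i\in\hat S\}.$$
For the adapted cells, the same construction turns $S_*$ into $A_*$.

**Weights.** For a symmetric function $W$, the *$W$-weight* of a set of pairs is $\varepsilon^{-d-1}\iint W$ over that set. Its *count* is its weight for $W=\mathbf 1\{|x-y|\le3\varepsilon\}$. Let $P_W(B)$ and $P(B)$ be the $W$-weight and the count of $B\times B^c$.

A *kernel* is a bounded symmetric function $K(x,y)$ that vanishes for $|x-y|>\varepsilon$. We put
$$\hat K(x,y)=K(Tx,Ty)\tilde\rho(x)\tilde\rho(y),\qquad\bar K(x,y)=K(x,y)\rho(x)\rho(y).$$
We also write $\eta$ for the kernel $\eta((x-y)/\varepsilon)$. Thus $\mathrm{MC}_{\hat S}=P_{\hat\eta}(A)$.

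**Lemma A.2.** *On $\Omega$, the following hold for all measurable $B,G\subset\mathbb T$.*

*(i) $P_{\hat\eta}(B)=(1+O(\delta))P_{\bar\eta}(B)\asymp P(B)$. If $|B|\le\frac12$, then $P(B)\ge c|B|/(|B|^{1/d}+\varepsilon)$.*

*(ii) $J\le C$ and $b(\hat p)\ge c$. Under (M3), $J\to J_*$ and $|A\triangle A_*|\to0$ uniformly on $\Omega$.*

*(iii) $P_{\hat\eta}(A)\le P_{\hat\eta}(B)+C|A\triangle B|$.*

*(iv) For $D=A\cap G$, $\;P(D)\le C\varepsilon^{-1}|\{x\in D:\operatorname{dist}(x,G^c)\le3\varepsilon\}|+C|D|$.*

*Proof.* (i) The function $\omega(z)=|B\triangle(B+z)|$ is subadditive. For $|z|\le c\varepsilon$, average $\omega(z)\le\omega(z')+\omega(z-z')$ over $|z'|\le c\varepsilon$. Splitting a general $z$ into such steps gives $\omega(z)\le C(|z|+\varepsilon)P_{\bar\eta}(B)$. Hence $P\asymp P_{\bar\eta}$, and the first claim follows from $|\hat\eta-\bar\eta|\le C\delta$. The second follows because the average of $\omega$ over a centred cube of volume $2|B|$ is at least $|B|$.

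(ii) Testing with a slab gives $J\le C$, and (i) then gives $b(\hat p)\ge c$. We use three known facts as $\varepsilon\to0$ (Ponce 2004; García Trillos and Slepčev 2016):

- sets with bounded $P_{\bar\eta}$ are precompact in $L^1$;
- $\liminf P_{\bar\eta}(B_\varepsilon)\ge\mathrm{Per}(B)$ whenever $B_\varepsilon\to B$ in $L^1$;
- $P_{\bar\eta}(A_*)\to\mathrm{Per}(A_*)$.

These are local statements, so they hold on the torus. Together with (i), they show that $J\to J_*$ and that every limit point of $A$ is a continuum minimizer.

(iii) For every $S$ we have $\mathrm{MC}_S\ge Jb(|S|/n)$, with equality at $\hat S$. Thus $\mathrm{MC}_{\hat S}\le\mathrm{MC}_S+J|S\triangle\hat S|/n$. Put each $i$ into $S$ independently, with probability equal to the fraction of the mass of $T^{-1}X_i$ that lies in $B$. Taking expectations gives the claim.

(iv) Apply (iii) to $B=A\setminus D$. The $\hat\eta$-weight of $D\times A^c$ is then at most that of $D\times(A\setminus D)$ plus $C|D|$. Since $A\setminus D\subset G^c$, the claim follows from (i). ∎

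### A.2 Proof of Theorem 3.1

**The variance bound.** For a configuration $x\in\Omega$ with optimal set $A$, put
$$\mu_x(y)=\varepsilon^{-2d}\,|B(y,\tfrac32\varepsilon)\cap A|\;|B(y,\tfrac32\varepsilon)\setminus A| ,$$
and put $\mu_x=0$ for $x\notin\Omega$. Lemma A.2(iv), with $G$ a ball, gives
$$\mu_x\le C,\qquad\int_{B(y,r)}\mu_x\le C\varepsilon r^{d-1}\quad(r\ge\varepsilon). \tag{A.2}$$

Inserting a point at $y$, on the cheaper side, raises the cut by at most $C\mu_x(y)/(n\varepsilon)$. Deleting $x_i$ lowers it by $c_i$. Either operation changes the balancing term by $O(1/n)$. If $X^{(i)}$ is the sample with $X_i$ replaced by an independent copy $X_i'$, then on $\Omega$
$$J(X^{(i)})\le J(X)-\frac{c_i}{b(\hat p)}+\frac{C\mu_X(X_i')}{n\varepsilon}+\frac Cn . \tag{A.3}$$
The Efron–Stein inequality gives
$$\operatorname{Var}J\le\sum_i\mathbb E\bigl(J(X^{(i)})-J(X)\bigr)_+^2\le C/(n\varepsilon).$$

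**Averaging.** For small $t\in\mathbb R^d$, let $\Theta_t$ be the time-one flow of the vector field $t/\rho$. It preserves $\nu$, and $t\mapsto\Theta_ty$ is bi-Lipschitz near $0$, uniformly in $y$. Along the flow, the second derivative of $\eta((x_i-x_j)/\varepsilon)$ is $O(|t|^2)$. It vanishes unless the initial distance is at most $2\varepsilon$. By Lemma A.2(i), for $x\in\Omega$ and every $S$,
$$\mathrm{XC}_S(\Theta_tx)+\mathrm{XC}_S(\Theta_{-t}x)\le(2+C|t|^2)\,\mathrm{XC}_S(x). \tag{A.4}$$

Now let $n\varepsilon^5\to0$. Fix $R\ge1$, and let $\bar J$ be the average of $J(\Theta_tX)$ over $|t|\le R\varepsilon$. Then $\mathbb E\bar J=\mathbb EJ$, and $\bar J\le J+CR^2\varepsilon^2$ on $\Omega$ by (A.4). Hence
$$\mathbb E|J-\bar J|=2\,\mathbb E(\bar J-J)_+\le CR^2\varepsilon^2=o\bigl((n\varepsilon)^{-1/2}\bigr).$$
It remains to bound the fluctuations of $\bar J$.

**Reduction to cell counts.** Replace the sample size by a Poisson variable of mean $n$. Keep the normalization of the cut, and use the actual proportions in $b$. Lemma A.2 remains valid. Adding one point changes $J$ by at most $C/n$ in $L^1$, by (A.2) and the insertion and deletion bounds. So $\bar J$ changes by $O(n^{-1/2})$ in $L^1$.

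Let $Y_Q$ be the cell counts. They are independent Poisson variables with means $k_Q\ge1$. Put $G(Y)=\mathbb E[\bar J\mid Y]$.

Resampling $X_i$ within its cell raises $J(\Theta_tX)$ by at most $C\delta c_i^+$. Here $n^2\varepsilon^{d+1}c_i^+$ is the number of points of $\Theta_tX$ within $2\varepsilon$ of $\Theta_tX_i$ and on the other side of the optimal cut. We have $c_i^+\le C/(n\varepsilon)$, and $\sum_ic_i^+\le C$ by Lemma A.2(i). The Efron–Stein and Jensen inequalities give
$$\mathbb E(\bar J-G)^2\le C\delta^2/(n\varepsilon).$$

**Hypercontractivity.** Let $D_QG$ be the increment of $G$ when $Y_Q$ increases by one. Then $|D_QG|\le Cm_Q/(n\varepsilon)+C/n$, up to a negligible term. Here $m_Q$ is the conditional expectation, given $Y$, of $\mu_{\Theta_tX}(\Theta_ty)$ averaged over $t$ and over $y\sim\nu(\cdot\mid Q)$. By invariance and (A.2),
$$m_Q\le C,\qquad\mathbb Em_Q\le C/R,\qquad\sum_Qk_Q\,\mathbb Em_Q\le Cn\varepsilon .$$

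Let $\Pi_j$ be the orthogonal projection onto polynomials in $Y$ of degree at most $j$. These polynomials satisfy $\|\cdot\|_4\le C_j\|\cdot\|_2$. Indeed, the normalized Charlier polynomials of degree at most $j$ have fourth moments bounded uniformly in $k_Q\ge1$, and the resulting hypercontractive inequality tensorizes (Mossel, O'Donnell and Oleszkiewicz 2010, Section 3). By duality, $\|\Pi_jF\|_2\le C_j\|F\|_{4/3}$ for all $F$.

The degree $m$ component $G_m$ of the Charlier expansion satisfies $\sum_Qk_Q\|D_QG_m\|_2^2=m\|G_m\|_2^2$, and $D_Q$ lowers the degree by one. Using $\|m_Q\|_{4/3}^2\le CR^{-1/2}\,\mathbb Em_Q$, we obtain
$$\operatorname{Var}G\le\sum_Qk_Q\Bigl(\|\Pi_jD_QG\|_2^2+\frac1j\|D_QG\|_2^2\Bigr)\le\frac{C_jR^{-1/2}+C/j+o(1)}{n\varepsilon}.$$
Let $n\to\infty$, then $R\to\infty$, and then $j\to\infty$. ∎

### A.3 Geometry of the optimal partition

From now on, assume (M1)–(M4) and $\liminf n\varepsilon^5>0$. Statements about $A$ also hold for $A^c$, with $s$ replaced by $-s$.

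For $t\ge0$ put $D_t=A\cap\{s>t\}$ and $m(t)=|D_t|$. Since $m(0)\to0$, Lemma A.2(i) absorbs the term $C|D|$ in Lemma A.2(iv). On $\Omega$ this gives
$$\frac{c\,m(t)}{m(t)^{1/d}+\varepsilon}\le P(D_t)\le C\,\frac{m(t)-m(t+3\varepsilon)}{\varepsilon}. \tag{A.5}$$
The next lemma is a version of the classical density estimate for minimal surfaces.

**Lemma A.3.** *On $\Omega$ we have $H_n\le w_n$ for a deterministic sequence with $\varepsilon\le w_n\to0$. If $i\in\hat S$ and $C(\delta+\varepsilon)\varepsilon\le a\le s(X_i)$, then $m(s(X_i)-a)\ge ca^d$.*

*Proof.* The inequality $\mathrm{MC}_{\hat S}\le\mathrm{MC}_{\hat S\setminus\{i\}}+C/n$ shows that $A$ carries at least a fraction $\frac12-C(\delta+\varepsilon)$ of the mass of $\eta((\cdot-X_i)/\varepsilon)$. This proves the bound for $a=\varepsilon$.

When $m(t)\ge c\varepsilon^d$, (A.5) gives $m(t)^{1/d}-m(t+3\varepsilon)^{1/d}\ge c\varepsilon$. Iteration proves the bound for $a\ge\varepsilon$. Taking $a=s(X_i)$ gives $s(X_i)\le\varepsilon+Cm(0)^{1/d}$, and hence $H_n\le w_n$.

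In particular, $s$ is smooth near $X_i$. For $a\le\varepsilon$, the set $\{s\le s(X_i)-a\}$ carries at most a fraction $\frac12-ca/\varepsilon+C\varepsilon$ of the same mass. Thus $m(s(X_i)-a)\ge ca\varepsilon^{d-1}\ge ca^d$. ∎

**Calibration.** Call a pair $(x,y)\in B\times B^c$ *inverted for $B$* if $s(x)>s(y)$. Let $\mathrm{Inv}_W(B)$ be the $W$-weight of these pairs, and define
$$\kappa_W(x)=\varepsilon^{-d-1}\int W(x,y)\operatorname{sgn}\bigl(s(y)-s(x)\bigr)\,dy .$$
By antisymmetry, pairs in $B\times B$ do not contribute to $\int_B\kappa_W$. Therefore
$$P_W(B)=\int_B\kappa_W+2\,\mathrm{Inv}_W(B),\qquad\mathrm{Inv}_W(A_*)=0. \tag{A.6}$$

We need an expansion of $\kappa_{\bar K}$ on $U_{r_0}$. Suppose that $K(x,x+\varepsilon z)=k_\varepsilon(x,z)$, where $k_u(x,z)$ is smooth in all variables and equals $k(x+uz/2,z)+O(u^2)$ with $k$ even in $z$. Then $\kappa_{\bar K}(x)=\Upsilon(\varepsilon)/\varepsilon$, where
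$$\Upsilon(u)=\int k_u(x,z)\,\rho(x)\rho(x+uz)\operatorname{sgn}\frac{s(x+uz)-s(x)}u\,dz .$$
The argument of the sign is smooth in $(u,z)$ and has a unit $z$-gradient, so $\Upsilon$ is smooth. This argument equals $N(x+uz/2)\cdot z+O(u^2)$. Consequently
$$\Upsilon(0)=0,\qquad\Upsilon'(0)=\operatorname{div}\Xi(x),\qquad\Xi=\tfrac12\rho^2\int k(\cdot,z)\,z\operatorname{sgn}(N\cdot z)\,dz . \tag{A.7}$$

For $K=\eta$, the function $\Upsilon$ is odd and $\Xi=\sigma\rho^2N$. Using also $|\hat\eta-\bar\eta|\le C\delta$ and antisymmetry, we get
$$\kappa_{\bar\eta}=\rho\mathcal H+O(\varepsilon^2),\qquad\Bigl|\int_D\kappa_{\hat\eta}\Bigr|\le C|D|+C\delta P(D)\quad(D\subset U_{r_0}). \tag{A.8}$$

Below, "inverted" refers to $A$, and $I(G)$ is the $\hat\eta$-weight of the inverted pairs in $G\times G$.

**Lemma A.4.** *Let $G$ be a column, a set $\{s>t\}$, or $\mathbb T$, and let $\varepsilon\le\ell\le c$. On $\Omega$, the inverted pairs in $G\times G$ at distance at most $\ell$ have Lebesgue measure at most $C\ell^{d+1}I(G)$.*

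*Proof.* All inverted pairs lie in $U_{2w_n}$. Use coordinates $(\pi,s)$, with the defining chart for a column and a finite atlas of convex charts otherwise. Divide the coordinate segment between the two points into $k=\lceil C\ell/\varepsilon\rceil$ equal steps. The segment stays in $G$ and $s$ decreases along it. So some step is an inverted pair, and $\hat\eta\ge c$ on it. The map from the pair to any given step has Jacobian $k^{-d}$. The measure in question is thus at most $Ck^{d+1}\varepsilon^{d+1}I(G)$. ∎

In the rest of the proof of Theorem 3.4, $w$ and $r$ are powers of two with $\varepsilon\le w\le2w_n$ and $w\le r\le1$. All $o(\cdot)$ terms are uniform in $w$. Put $f=\mathbf 1_A-\mathbf 1_{A_*}$. If $H_n\le w$, then $f$ vanishes outside $U_{2w}$.

For curved interfaces, (A.8) must be sharpened.

**Lemma A.5.** *Assume (C). Let $K$ be a deterministic kernel with $|K|\le1$, and put $\xi=\kappa_{\hat K}/\tilde\rho-(\kappa_{\bar K}/\rho)\circ T$. The following hold with overwhelming probability, uniformly in $K$.*

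*(i) If $H_n\le w$ and $Q$ is a column of size $r$, then $\bigl|\int_Qf\xi\tilde\rho\bigr|\le C\delta L\,(wr^{d-2}+I(Q))$.*

*(ii) Suppose that, on $U_\varepsilon\times U_\varepsilon$, $K$ vanishes unless one of its arguments lies in a given union of $O(1)$ columns of size $r$. Then $|P_{\hat K}(A_*)-P_{\bar K}(A_*)|\le C\delta\varepsilon r^{d-2}$.*

*Proof.* (i) Let $x$ lie in a layer $\mathsf L$. The layer itself contributes $O(\theta/\varepsilon^2)=O(\delta)$ to both curvatures, so
$$\xi(x)=\varepsilon^{-d-1}\int_{\mathsf L^c}K(Tx,y)\operatorname{sgn}\bigl(s(y)-s(x)\bigr)\,(\nu_n-\nu)(dy)+O(\delta).$$
Condition on the sample points in $\mathsf L$, with cell counts as in $\Omega$. The other points are i.i.d., with total intensity $(1+O(\theta))n\nu$ on $\mathsf L^c$.

Take the $\tilde\rho$-average over $x$ in a tile of size $\ell\in[\varepsilon,\sqrt\varepsilon]$. The averaged integrand is at most $C(\varepsilon/\ell)^{d-1}$ in absolute value, and its support has volume at most $C\varepsilon\ell^{d-1}$. By Bernstein's inequality,
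$$|\text{average of }\xi\text{ over the tile}|\le C\delta\sqrt\varepsilon/\ell \tag{A.9}$$
except with probability $2\exp(-c\delta^2n\varepsilon^4\ell^{d-3})$. The exponent is at least $cL^2$ in absolute value, by (C) for $d\ge3$ and by $n\varepsilon^5\ge c$ for $d=2$. The same argument for a single point gives $|\xi|\le C\delta/\sqrt\varepsilon$. A union bound covers all tiles and points.

Let $f_\ell$ be the function obtained by $\tilde\rho$-averaging $f$ over tiles of size $\ell\le r$. We claim that
$$\int_Q|f-f_\ell|\le C\ell\bigl(\sqrt\varepsilon\,r^{d-1}+I(Q)/\sqrt\varepsilon\bigr). \tag{A.10}$$
Fix a column $Q'\subset Q$ of size $\ell$, and let $g_j$ be the fraction of its $j$th tile occupied by $A$. Then $g_j=1$ far below $\Sigma$ and $g_j=0$ far above it. So $\sum_j(g_j-g_{j+k})=k$ for every $k\ge1$. We also have
$$g_j(1-g_j)\le g_{j+k}(1-g_j)+(g_j-g_{j+k})_+,\qquad(g_{j+k}-g_j)_+\le g_{j+k}(1-g_j).$$
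It follows that
$$\sum_jg_j(1-g_j)\le k+2\sum_jg_{j+k}(1-g_j).$$
Average this over $1\le k\le k_0=\lceil\ell\sqrt\varepsilon/\theta\rceil$. By Lemma A.4,
$$(\theta\ell^{d-1})^2\sum_{k\le k_0}\sum_jg_{j+k}(1-g_j)\le C\ell^{d+1}I(Q').$$
Since $\mathbf 1_{A_*}$ is constant on tiles, $\int_{Q'}|f-f_\ell|\le C\theta\ell^{d-1}\sum_jg_j(1-g_j)$. Summing over $Q'$ proves (A.10).

Let $\ell_0$ and $\ell_1$ be the smallest and largest powers of two in $[\varepsilon,\min\{r,\sqrt\varepsilon\}]$. Write
$$f=(f-f_{\ell_0})+\sum_{\ell_0\le\ell<\ell_1}(f_\ell-f_{2\ell})+f_{\ell_1}.$$
By (A.9), (A.10) and the pointwise bound on $\xi$, each term but the last contributes at most $C\delta(\varepsilon r^{d-1}+I(Q))$. There are at most $CL$ such terms. The last term contributes at most $C\delta\sqrt\varepsilon\,\ell_1^{-1}wr^{d-1}\le C\delta wr^{d-2}$.

(ii) The statistic $P_{\hat K}(A_*)$ is a sum over pairs of sample points, with mean $(1-1/n)P_{\bar K}(A_*)$. On $\Omega$ it is $g$-Lipschitz, where $g$ is $C/(n\varepsilon)$ times the indicator of a set of volume $C\varepsilon r^{d-1}$. Lemma A.1 applies, with exponent $c\delta^2n\varepsilon^3r^{d-3}\ge cL^2$. ∎

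Let $\Omega'\subset\Omega$ be the overwhelming event on which $|\nu_n(A_*)-p_*|\le\delta\varepsilon$ and, in case (C), Lemma A.5 holds for $\eta$ and for the polynomially many kernels specified in Section A.6. Put
$$\mathcal E_w=\Omega'\cap\{H_n\le w\},\qquad e(r)=\begin{cases}wr^{d-2}+\delta r^{d-1}&\text{in case (F)},\\ wr^{d-2}&\text{in case (C)}.\end{cases}$$

**Lemma A.6.** *On $\mathcal E_w$, consider the pairs with at least one point in a column $Q$ of size $r$. Those cut by $A$ have count at most $Cr^{d-1}$, and the inverted ones have count at most $Ce(r)$. In case (C), moreover, $I(\mathbb T)=o(w)$ and $J=J_*+o(w)$.*

*Proof.* The pairs in $U_{5w}$ with exactly one point in $Q$ have count at most $Cwr^{d-2}$. Let $B$ agree with $A_*$ in $Q$ and with $A$ elsewhere. Then $|A\triangle B|\le Cwr^{d-1}$. By Lemma A.2(iii), the pairs inside $Q$ that are cut by $A$ have $\hat\eta$-weight at most $Cr^{d-1}$. By Lemma A.2(i), the sets $D^\pm=Q\cap\{f=\pm1\}$ therefore satisfy $P(D^\pm)\le Cr^{d-1}$. This proves the first claim.

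Lemma A.2(iii) and (A.6), applied to $A$ and $B$, give
$$2I(Q)\le Cwr^{d-2}+\Bigl|\int_Qf\kappa_{\hat\eta}\Bigr| .$$
In case (F), apply (A.8) to $D^\pm$. In case (C), apply Lemma A.5(i) and absorb $C\delta L\,I(Q)$. Either way $I(Q)\le Ce(r)$, and Lemma A.4 gives the second claim.

For the last claim we first show that $P_{\bar\eta}(A_*)=\mathrm{Per}(A_*)+O(\varepsilon^2)$. Count each segment $[x,x+\varepsilon z]$ once for every crossing of $\Sigma$. By the area formula, the resulting weight is
$$\frac12\int\eta(z)\int_\Sigma|z\cdot N|\int_0^1\rho(y-u\varepsilon z)\,\rho\bigl(y+(1-u)\varepsilon z\bigr)\,du\,dy\,dz=\mathrm{Per}(A_*)+O(\varepsilon^2).$$
A segment with several crossings has $|z\cdot N|\le C\varepsilon$ at each of them, so such segments contribute $O(\varepsilon^2)$.

In case (C), Lemma A.5(ii) now gives $\mathrm{MC}_{S_*}=J_*b(p_*)+o(\varepsilon)$, and hence $J\le J_*+o(\varepsilon)$. By (A.6), (A.8) and Lemma A.5(i),
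$$Jb(\hat p)=J_*b(p_*)+\lambda(\hat p-p_*)+(2+o(1))I(\mathbb T)+o(w).$$
The first two terms on the right add up to at least $J_*b(\hat p)$, because $\lambda/J_*$ is a supergradient of the concave function $b$ at $p_*$. Both assertions follow. ∎

Define the signed height $h(y)=\int f(y,s)\,ds$ for $y\in\Sigma$. On $\mathcal E_w$,
$$|h|\le H_n+\theta\le2w,\qquad\hat p-p_*=\int_\Sigma h\rho+o(w). \tag{A.11}$$
The next lemma shows that the maximal height is nearly attained on a wide plateau.

**Lemma A.7.** *Fix $\gamma>0$. Let $\Lambda=\log(1/w)$, and let $\ell\asymp w\Lambda^3$ be a power of two. On $\mathcal E_w\cap\{H_n\ge\gamma w\}$ there are $y_0\in\Sigma$ and a choice of sign such that*
$$\int_{B_\Sigma(y_0,\ell)}|h\mp H_n|=o(w\ell^{d-1}).$$

*Proof.* By symmetry, assume that $H_n=s(X_i)$ with $i\in\hat S$. Put $a=w/\Lambda^2$. Lemma A.3 gives $m(H_n-a)\ge ca^d$. As $t$ decreases from $H_n-a$ in steps of $2a$, the value $m(t)\le1$ can double at most $C\Lambda$ times. Hence there is $t_0\ge H_n-Cw/\Lambda>0$ with
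$$0<m(t_0)\le2m(t_0+2a).$$
We have $\int_{t_0}^\infty(m(t)-m(t+3\varepsilon))\,dt\le3\varepsilon m(t_0)$. By (A.5), some $t\in(t_0,t_0+a)$ therefore satisfies $P(D_t)\le Cm(t_0)/a$.

Every pair inverted for $A\setminus D_t$ is inverted for $A$ and lies in $\{s\le t\}$. Lemma A.2(iii), (A.6) and (A.8) thus give
$$I(\{s>t\})\le C(1+\delta/a)\,m(t_0).$$
For $x\in D_{t_0+2a}$, consider the thin disc
$$\Pi(x)=\{x':\operatorname{dist}_\Sigma(\pi x',\pi x)<2\ell,\ s(x)-a<s(x')<s(x)\}\subset\{s>t\}.$$
Every $x'\in\Pi(x)\setminus A$ forms an inverted pair with $x$. By Lemma A.4, some $x_0\in D_{t_0+2a}$ satisfies
$$|\Pi(x_0)\setminus A|\le C\ell^{d+1}(1+\delta/a)\le Ca\ell^{d-1}(w\Lambda^8+\delta\Lambda^{10})=o(a\ell^{d-1}).$$

Put $y_0=\pi x_0$ and $G=\{x':\pi x'\in B_\Sigma(y_0,\ell),\ -2w\le s(x')\le t_0\}$. For $x'\in G\setminus A$, the points $x\in\Pi(x_0)$ with $\operatorname{dist}_\Sigma(\pi x,\pi x')<w$ have volume at least $caw^{d-1}$. For each of them, either $x\notin A$, or $(x,x')$ is an inverted pair at distance at most $Cw$.

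Cover the region by $O(1)$ columns of size $\ell$. Those inverted pairs that lie within one column have measure at most $Cw^{d+1}e(\ell)$, by Lemmas A.4 and A.6. Those that meet two columns have measure at most $Cw^{d+2}\ell^{d-2}$, which obeys the same bound. Hence
$$caw^{d-1}|G\setminus A|\le Cw^{d+1}e(\ell)+Cw^d\,|\Pi(x_0)\setminus A| .$$
Since $e(\ell)\le C(\Lambda^{-3}+\delta)\ell^{d-1}$, we get $|G\setminus A|=o(w\ell^{d-1})$. The claim follows from
$$t_0-|\{s\in[-2w,t_0]:(y,s)\notin A\}|\le h(y)\le H_n+\theta .\qquad∎$$

### A.4 The first variation under bending

Call $\phi\in C^\infty(\Sigma)$ an *$r$-bump* if $|\nabla^j\phi|\le r^{-j}$ for $0\le j\le5$ and, when $r<1$, $\phi$ is supported in a ball of radius $r$. Extend $\phi$ constantly along normals, and define
$$v=\chi N-s\nabla\phi,\qquad\partial_s\chi+(\Delta s+\partial_s\log\rho)\chi=s\rho^{-1}\operatorname{div}(\rho\nabla\phi),\qquad\chi|_\Sigma=\phi .$$
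The equation for $\chi$ says that $\operatorname{div}(\rho v)=0$. Its solution is a fixed smooth function times $\phi$, plus $s^2$ times a second order differential expression in $\phi$. So $v$ is linear in $\phi$ and vanishes away from the normals through the support of $\phi$.

Let $M$ be the symmetric part of $\nabla v$. On $\Sigma$ the terms containing $\nabla\phi$ cancel, leaving
$$M=\phi\,\bigl(\nabla^2s-(\Delta s+\partial_s\log\rho)N\otimes N\bigr).$$
This vanishes in case (F). Thus, on $U_{10w}$,
$$|\nabla^jv|\le Cr^{-j}\ \ (j\le3),\qquad|M|\le C\mathsf k,\qquad\mathsf k=\begin{cases}w/r^2&\text{in case (F)},\\1+w/r^2&\text{in case (C)}.\end{cases} \tag{A.12}$$

Let $\Phi_t$ be the flow of $v$. Define a kernel on $U_{6w}\times U_{6w}$, and as zero elsewhere, by
$$K_\phi(x,y)=\nabla\eta\Bigl(\frac{x-y}\varepsilon\Bigr)\cdot\frac{v(x)-v(y)}\varepsilon .$$
On $\mathcal E_w$, the derivative of $\mathrm{MC}_{\hat S}$ when the sample moves along $\Phi_t$ is $\mathcal V(\phi)=P_{\hat K_\phi}(A)$.

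**Proposition A.8.** *Let $\phi$ be an $r$-bump. In case (C), suppose that $K_\phi/(C\mathsf k)$ is among the kernels defining $\Omega'$. Then on $\mathcal E_w$*
$$\Bigl|\mathcal V(\phi)-\lambda\langle\phi\rangle-\int_\Sigma h\,\mathcal L\phi\Bigr|\le Cwr^{d-3}\Bigl(\delta+\frac wr+r\Bigr).$$
*For $r=1$ the left side is $o(w)$.*

*Proof.* Write $K=K_\phi$. Because $\nabla\eta(z)$ is parallel to $z$, only the symmetric part of $\nabla v$ enters:
$$K(x,x+\varepsilon z)=\int_0^1\nabla\eta(z)\cdot M(x+u\varepsilon z)z\,du .$$
So on $U_{6w}\times U_{6w}$ we have $|K|\le C\mathsf k$, and $K$ has Lipschitz constant at most $C\mathsf k/\varepsilon$.

*Step 1: the curvature.* Apply (A.7) with $k=\nabla\eta(z)\cdot Mz$. For $p\in\mathbb R^d\setminus\{0\}$, integration by parts gives
$$\frac12\int\nabla\eta(z)\cdot Mz\;|z\cdot p|\,dz=-\sigma\Bigl(|p|\operatorname{tr}M+\frac{p\cdot Mp}{|p|}\Bigr).$$
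Differentiate at $p=N$. Then use $N\cdot MN=\partial_s\chi$, the identity $\operatorname{tr}M=-v\cdot\nabla\log\rho$, and the equation for $\chi$. Writing $(MN)_{\tan}$ for the part of $MN$ orthogonal to $N$, we obtain
$$\begin{aligned}\Xi&=-\sigma\rho^2\bigl[(\operatorname{tr}M+\partial_s\chi)N+2(MN)_{\tan}\bigr]\\&=\bigl[\rho\chi\mathcal H-\sigma s\operatorname{div}(\rho^2\nabla\phi)\bigr]N-2\sigma\rho^2(MN)_{\tan}.\end{aligned}$$
The last field is tangent to the level sets of $s$ and vanishes on $\Sigma$, so its divergence vanishes on $\Sigma$. Also $\operatorname{div}(\rho\chi N)=s\operatorname{div}(\rho\nabla\phi)$ vanishes there. Hence $\operatorname{div}\Xi=\mathcal L\phi$ on $\Sigma$.

By (A.12), both $\Upsilon''$ and $\nabla\operatorname{div}\Xi$ are $O(r^{-3})$. Therefore
$$\kappa_{\bar K}=(\mathcal L\phi)\circ\pi+O(w/r^3)\quad\text{on }U_{3w}. \tag{A.13}$$

*Step 2: the reference set.* The flow preserves $\nu$, and $v=\phi N$ on $\Sigma$. By (A.8),
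$$P_{\bar K}(A_*)=\frac d{dt}\Big|_{t=0}P_{\bar\eta}(\Phi_tA_*)=\int_\Sigma\kappa_{\bar\eta}\,\phi=\lambda\langle\phi\rangle+O(\varepsilon^2r^{d-1}).$$

*Step 3: the optimal set.* Only $O(1)$ columns of size $r$ are involved. In case (F), Lemma A.6 and the Lipschitz bound give $P_{\hat K}(A)=P_{\bar K}(A)+O(\delta\mathsf kr^{d-1})$. Applying (A.6) to $\bar K$, and Lemma A.6 to the inverted pairs, yields
$$\mathcal V(\phi)=P_{\bar K}(A_*)+\int f\kappa_{\bar K}+O(\mathsf k\,e(r)).$$
In case (C), apply (A.6) to $\hat K$ and use Lemmas A.5 and A.6. This gives the same formula with $\tilde\rho\,(\kappa_{\bar K}/\rho)\circ T$ in place of $\kappa_{\bar K}$.

By (A.13), in both cases the integral equals
$$\int_\Sigma h\,\mathcal L\phi+O\bigl(wr^{d-3}(\delta+w/r)\bigr).$$
Since $\mathsf k\,e(r)\le wr^{d-3}(\delta+w/r+r)$, the first claim follows.

Let $r=1$. In case (F), $\mathsf k\,e(1)=o(w)$. In case (C), bound the inverted pairs by $CI(\mathbb T)=o(w)$ instead, using Lemmas A.4 and A.6. The errors from Lemma A.5 are $O(\delta Lw)=o(w)$. ∎

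### A.5 The optimal cut is almost stationary

For a configuration $x$, put $S_*(x)=\{i:x_i\in A_*\}$. For $u>0$ and $\alpha\in\mathbb R$ define the restricted optimum
$$F_u(x,\alpha)=\min\Bigl\{\frac{\mathrm{MC}_S(x)}{b_0\bigl(\alpha+(|S|-|S_*(x)|)/n\bigr)}:\ x_i\in U_u\text{ for all }i\in S\triangle S_*(x)\Bigr\},$$
where $b_0=\max\{b,b(p_*)/2\}$. For small $u$, we have $J=F_u(X,\nu_n(A_*))$ on $\Omega\cap\{H_n\le u\}$.

Put $\beta(w,r)=(n\varepsilon^2w^3r^{d-5})^{-1/4}$ and
$$\mathcal R(\phi)=\bigl(\mathcal V(\phi)-Jb'(\hat p)\langle\phi\rangle\bigr)\mathbf 1_{\mathcal E_w}.$$
In the kink case we use $\mathcal R(\phi)$ only when $\langle\phi\rangle=0$, and then the second term is absent.

**Proposition A.9.** *Suppose that $\beta=\beta(w,r)\le c$.*

*(i) For a deterministic $r$-bump $\phi$ and $q\ge2$, $\ \|\mathcal R(\phi)\|_q\le Cq\,\beta wr^{d-3}$.*

*(ii) In the kink case, with $r=1$, $\ \mathbb E\bigl[|\hat p-\tfrac12|\mathbf 1_{\mathcal E_w}\bigr]\le C\beta w$.*

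*Proof.* Let $\mathsf B$ be the part of $U_{8w}$ over the ball supporting $\phi$, or all of $U_{8w}$ if $r=1$. For $|t|\le cw$, let $X^t$ be the sample with $\Phi_t$ applied to the points in $\mathsf B$. By (A.12), these points move by at most $w$, and short distances change by a factor of at most $2$.

Let $\mathcal B$ be the set of configurations with at most $C_1n\varepsilon^d$ points in each ball of radius $\varepsilon$. For a suitable $C_1$, both $X$ and $X^t$ lie in $\mathcal B$ on $\Omega$. On $\mathcal B$, the function $F_{2w}$ is $C$-Lipschitz in $\alpha$. It is also $g$-Lipschitz in $x$, with $g=C(n\varepsilon)^{-1}\mathbf 1_{U_{3w}}$. To see this, keep the labels of the unchanged points and label the changed points according to $A_*$. Let $\tilde F(\cdot,\alpha)$ be the extension from Lemma A.1. It depends only on the points in $U_{3w}$.

Condition on the set of indices of the points in $\mathsf B$ and on all other points. Let $n_{\mathsf B}$ be the number of these indices, and let $\alpha$ be the conditional mean of $\nu_n(A_*)$. The points in $\mathsf B$ are conditionally i.i.d. Since $\Phi_t$ preserves $\nu$, their laws before and after the flow agree on $U_{4w}$. Hence $\tilde F(X,\alpha)$ and $\tilde F(X^t,\alpha)$ have the same conditional law. By McDiarmid's inequality, their difference has conditional $L^q$ norm at most $C\sqrt{qn_{\mathsf B}}/(n\varepsilon)$.

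The net mass that flows out of $A_*$ is exactly $t\langle\phi\rangle$. Define
$$\Delta_t=|\tilde F(X,\alpha)-\tilde F(X^t,\alpha)|+|\alpha-\nu_n(A_*)|+\Bigl|\frac{|S_*(X)|-|S_*(X^t)|}n-t\langle\phi\rangle\Bigr| .$$
Hoeffding's and Bernstein's inequalities bound the last two terms. Since $\mathbb En_{\mathsf B}\asymp nwr^{d-1}\ge1$, we get
$$\|\Delta_t\|_q\le\frac{Cq}\varepsilon\sqrt{\frac{wr^{d-1}}n}=Cq\,\beta^2w^2r^{d-3}.$$

On $\mathcal E_w$, the set $\hat S$ is admissible in $F_{2w}(X^t,\alpha)$. By (A.12), the second derivative of $\eta((X_i^t-X_j^t)/\varepsilon)$ is $O(r^{-2})$ for each cut pair. Lemma A.6 therefore gives
$$\mathrm{MC}_{\hat S}(X^t)\le Jb(\hat p)+t\mathcal V(\phi)+Ct^2r^{d-3}.$$
Using $J=F_{2w}(X,\nu_n(A_*))$, we conclude that on $\mathcal E_w$
$$J\,b\bigl(\hat p+t\langle\phi\rangle\bigr)\le Jb(\hat p)+t\mathcal V(\phi)+Ct^2r^{d-3}+C\Delta_t . \tag{A.14}$$
Taking $t=\pm\beta w$ and expanding $b$ proves (i).

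For (ii), take $\phi\equiv1$. Proposition A.8 gives $\mathcal V(1)=\lambda\langle1\rangle+O(w)$. Suppose that $|\hat p-\frac12|>\beta w\langle1\rangle$. For one of the choices $t=\pm\beta w$, the left side of (A.14) then equals $Jb(\hat p)+J\beta w\langle1\rangle$. Since $|\lambda|<J_*$, this forces $\Delta_t\ge c\beta w$. By Markov's inequality, that event has probability at most $C\beta w$. ∎

### A.6 Proof of Theorem 3.4

Fix $\gamma\in(0,\frac12]$ and a small power of two $r_1$, to be chosen in terms of $\gamma$. We bound local averages of $h$ as in the proof of the mean value property of harmonic functions.

**Test functions at small scales.** Choose a smooth radial function $\zeta$ on $\mathbb R^{d-1}$, supported in $\{|x|<\frac12\}$, with $\int\zeta=1$ and $\int|x|^2\zeta=0$. There is a smooth radial function $\psi$, supported in the unit ball, with
$$-\Delta\psi=\zeta-2^{1-d}\zeta(\cdot/2).$$
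Integrating this equation against $|x|^2$ shows that $\int\psi=0$.

For $y\in\Sigma$, let $j_y$ be the Jacobian of the exponential map $\exp_y$ of $\Sigma$. For $r\le r_1$ put
$$\zeta_{y,r}(\exp_yx)=r^{1-d}\zeta(x/r),\qquad\phi_{y,r}(\exp_yx)=\frac{\psi(x/r)}{\sigma\rho(y)\,\rho(\exp_yx)\,j_y(x)} .$$
Then $\langle\phi_{y,r}\rangle=0$. Up to a constant factor, $\phi_{y,r}$ and $r\nabla_y\phi_{y,r}$ are $r$-bumps with $\langle\cdot\rangle=0$. Freezing the coefficients of $\mathcal L$ at $y$ gives
$$r^{3-d}\mathcal L\phi_{y,r}=\zeta_{y,r}-\zeta_{y,2r}+O(r^{2-d})\mathbf 1_{B_\Sigma(y,r)}. \tag{A.15}$$

**Test functions at the top scale.** By (M3) and the Fredholm alternative, there are unique solutions $\phi_y$, and constants $\omega_y$ in the kink case, of
$$\begin{aligned}\mathcal L\phi_y-J_*b''(p_*)\langle\phi_y\rangle\rho&=\zeta_{y,r_1}&&\text{in the smooth case},\\ \mathcal L\phi_y+\omega_y\rho&=\zeta_{y,r_1},\quad\langle\phi_y\rangle=0&&\text{in the kink case}.\end{aligned}$$
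They are smooth and depend smoothly on $y$, with bounds that depend on $r_1$.

Let $\mathcal Y$ be an $\varepsilon$-net of $\Sigma$ with $O(\varepsilon^{1-d})$ points. The kernels required in the definition of $\Omega'$ are the normalized $K_\phi$ for $\phi\in\{1,\phi_y,\phi_{y,r}\}$, with $y\in\mathcal Y$ and all dyadic $r$ and $w$.

**Local averages of the height.** Work on $\mathcal E_w$, and let $y\in\mathcal Y$. By (A.15) and Proposition A.8,
$$\Bigl|\int_\Sigma h\,(\zeta_{y,r}-\zeta_{y,2r})\Bigr|\le r^{3-d}|\mathcal R(\phi_{y,r})|+Cw\Bigl(\delta+\frac wr+r\Bigr).$$

In the smooth case, $(J-J_*)b'(p_*)=o(w)$. In case (C) this follows from Lemma A.6. In case (F) it holds because $\lambda=0$, and so $b'(p_*)=0$. By (A.11),
$$Jb'(\hat p)=\lambda+J_*b''(p_*)\int_\Sigma h\rho+o(w).$$
Proposition A.8 with $r=1$ then gives $\int_\Sigma h\,\zeta_{y,r_1}=\mathcal R(\phi_y)+o(w)$. In the kink case, it gives together with (A.11)
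$$\int_\Sigma h\,\zeta_{y,r_1}=\mathcal R(\phi_y)+\omega_y(\hat p-\tfrac12)+o(w).$$

Let $\ell$ be as in Lemma A.7, and sum over the dyadic $r\in[\ell,r_1)$. Since $\delta L\to0$ and $w/\ell\to0$, we obtain
$$\max_{y\in\mathcal Y}\Bigl|\int_\Sigma h\,\zeta_{y,\ell}\Bigr|\le(C_2r_1+o(1))\,w+\mathcal N_w . \tag{A.16}$$
Here $C_2$ does not depend on $r_1$, and
$$\mathcal N_w=\sum_{\ell\le r<r_1}r^{3-d}\sup_y|\mathcal R(\phi_{y,r})|+\sup_y|\mathcal R(\phi_y)|+C(r_1)\,|\hat p-\tfrac12|\mathbf 1_{\mathcal E_w}.$$
The last term is present only in the kink case. Fix $r_1$ so that $C_2r_1\le\gamma/4$.

**The noise.** The map $\mathcal R$ is linear, so it commutes with $\nabla_y$. Cover $\Sigma$ by $Cr^{1-d}$ balls of radius $r$, and apply Morrey's inequality on each. For $q\ge d$ this gives
$$\mathbb E\sup_y|\mathcal R(\phi_{y,r})|\le Cr^{(1-d)/q}\sup_y\bigl(\|\mathcal R(\phi_{y,r})\|_q+\|\mathcal R(r\nabla_y\phi_{y,r})\|_q\bigr),$$
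with $C$ independent of $q$. Take $q=d+\log(1/r)$, and treat $\phi_y$ in the same way. If $\beta(w,r)\le c$ for all $r$, Proposition A.9 yields
$$\mathbb E\mathcal N_w\le C_\gamma\,w\Bigl(\frac\varepsilon w\Bigr)^{3/4}B_n,\qquad B_n=\sum_{\text{dyadic }r\in[\varepsilon,1]}\frac{\log(2/r)}{(n\varepsilon^5r^{d-5})^{1/4}} .$$

**Conclusion.** Suppose that $\gamma w\le H_n\le w$. Apply Lemma A.7, and take $y\in\mathcal Y$ within $\varepsilon$ of $y_0$. The left side of (A.16) is then at least $(\gamma-o(1))w$, so $\mathcal N_w\ge\gamma w/2$. By Markov's inequality,
$$\mathbb P\bigl(\Omega',\ \gamma w\le H_n\le w\bigr)\le C_\gamma(\varepsilon/w)^{3/4}B_n . \tag{A.17}$$
If some $\beta(w,r)$ exceeds $c$, then (A.17) holds trivially after enlarging $C_\gamma$.

For $d\le4$ we have $B_n\le C(n\varepsilon^5)^{-1/4}$. For $d\ge5$ we have $B_n\le CL^2(n\varepsilon^d)^{-1/4}\to0$. So $B_n$ is bounded, and it tends to zero if $n\varepsilon^5\to\infty$.

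Recall that $H_n\le w_n$ on $\Omega$, and sum (A.17) over dyadic $w$. Taking $\gamma=\frac12$ and $w\ge\Gamma\varepsilon$ gives
$$\mathbb P(H_n>\Gamma\varepsilon)\le C\Gamma^{-3/4}B_n+o(1)\qquad(\Gamma\ge1).$$
Taking an arbitrary $\gamma$ and all $w$ gives $\mathbb P(H_n>2\gamma\varepsilon)\le C_\gamma B_n+o(1)$. These are the two assertions. ∎

### A.7 Proofs of Theorem 3.2 and Corollary 4.1

*Proof of Theorem 3.2(i).* By Theorem 3.4 there is a sequence $\gamma_n\to0$, with $\gamma_n\ge\delta$, such that $H_n\le u:=\gamma_n\varepsilon$ with probability tending to one. Thus $J=F_u(X,p_*)+O_{\mathbb P}(n^{-1/2})$. Put
$$G(x)=F_u(x,p_*)-\mathrm{MC}_{S_*(x)}(x)/b(p_*).$$
On $\Omega$, $G$ is the minimum over admissible $S$ of
$$\frac{\mathrm{MC}_S-\mathrm{MC}_{S_*}}{b(p_S)}+\mathrm{MC}_{S_*}\Bigl(\frac1{b(p_S)}-\frac1{b(p_*)}\Bigr),\qquad p_S=p_*+\frac{|S|-|S_*|}n=p_*+O(u).$$
The first numerator involves only edges with an endpoint in $U_u$. A ball of radius $\varepsilon$ contains at most $C\gamma_nn\varepsilon^d$ sample points of $U_u$. Labelling changed points according to $A_*$, we see that $G$ is $g$-Lipschitz on $\Omega$ with
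$$g=\frac C{n\varepsilon}\bigl(\mathbf 1_{U_u}+\gamma_n\mathbf 1_{U_{2\varepsilon}}\bigr),\qquad n\nu(g^2)\le\frac{C\gamma_n}{n\varepsilon}.$$
By Lemma A.1, there are constants $a_n$ such that
$$Z_n=\sqrt{n\varepsilon}\;\frac{\mathrm{MC}_{S_*}-\mathbb E\,\mathrm{MC}_{S_*}}{b(p_*)}+a_n+o_{\mathbb P}(1). \tag{A.18}$$

The first term is handled as in García Trillos, Slepčev and von Brecht (2017). The degenerate part of the U-statistic $\mathrm{MC}_{S_*}$ has variance $O(n^{-2}\varepsilon^{-d-1})=o((n\varepsilon)^{-1})$. Its linear part is the centred sum of the independent terms
$$\frac1{n\varepsilon}\Bigl(\rho(X_i)\Psi\bigl(|s(X_i)|/\varepsilon\bigr)+o(1)\Bigr)\mathbf 1_{U_\varepsilon}(X_i).$$
These terms are uniformly $o((n\varepsilon)^{-1/2})$, and their variances add up to $(b(p_*)^2\tau^2+o(1))/(n\varepsilon)$. By Lindeberg's theorem, the first term on the right of (A.18) converges to $\mathcal N(0,\tau^2)$. Both this term and $Z_n$ are centred and bounded in $L^2$, so $a_n\to0$. ∎

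*Proof of Corollary 4.1.* On $\Omega\cap\{H_n\le u\}$ we have, uniformly in $i$,
$$n\varepsilon\,c_i=\bigl(\rho(X_i)\Psi(|s(X_i)|/\varepsilon)+o(1)\bigr)\mathbf 1_{U_{2\varepsilon}}(X_i).$$
For a point in $U_u$ this holds whichever side it is on, because both sides carry $\eta$-mass $\Psi(0)+o(1)$. Summing the squares and using $\hat p\to p_*$ gives $\hat\tau^2\to\tau^2$. ∎

*Proof of Theorem 3.2(ii).* By Theorem 3.4, fix $\Gamma$ such that $\mathbb P(H_n\le\Gamma\varepsilon)\ge\frac12$ for large $n$. Constants may now depend on $\Gamma$.

**The limit is nonconstant.** Let $n_U$ be the number of sample points in $U=U_{(\Gamma+1)\varepsilon}$. When $H_n\le\Gamma\varepsilon$, all endpoints of cut edges lie in $U$. By (A.2) and (A.3),
$$\operatorname{Cov}(J,n_U)=\sum_i\mathbb E\bigl[\mathbf 1_U(X_i)\bigl(J(X)-J(X^{(i)})\bigr)\bigr]\ge2\,\mathbb E\bigl[J\,\mathbf 1\{H_n\le\Gamma\varepsilon\}\bigr]-C\varepsilon\ge\frac{J_*}2 .$$
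So $Z_n$ has covariance at least $J_*/2$ with $(n_U-\mathbb En_U)/\sqrt{n\varepsilon}$, which is bounded in $L^4$. Since $Z_n$ is centred and bounded in $L^2$, no subsequence can converge to a constant.

**The upper tail.** Let $G_t(x)$ be the minimum of $\mathrm{XC}_S(x)$ over the partitions that agree with $\Theta_tA_*$ outside $\Theta_tU_{\Gamma\varepsilon}$. Then $J\le G_t$. As before, $G_t$ is $g_t$-Lipschitz on $\Omega$, with
$$g_t(y)=\frac C{n\varepsilon}\mathbf 1\{\Theta_{-t}y\in U_{(\Gamma+2)\varepsilon}\}+\frac Cn .$$
Both $J$ and $G_0$ lie within $O_{\mathbb P}((n\varepsilon)^{-1/2})$ of their means, and they coincide with probability at least $\frac12$. Hence $\mathbb EG_0\le\mathbb EJ+C(n\varepsilon)^{-1/2}$.

The same index sets are admissible for $G_t(\Theta_tx)$ and for $G_0(x)$. Invariance and (A.4) thus give
$$\mathbb EG_t+\mathbb EG_{-t}\le2\,\mathbb EG_0+C|t|^2 .$$
Fix $R\ge1$, and let $\bar G$ and $\bar g$ be the averages of $G_t$ and $g_t$ over $|t|\le R\varepsilon$. Since $\varepsilon^2\asymp(n\varepsilon)^{-1/2}$,
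$$J\le\bar G,\qquad\mathbb E\bar G\le\mathbb EJ+C_R(n\varepsilon)^{-1/2}.$$

For a given $y$, the indicator in $g_t(y)$ is nonzero for at most a fraction $C/R$ of the values $t$. So $\bar g\le C/(Rn\varepsilon)$ for large $n$, while $\nu(\bar g)\le C/n$. Hence $n\nu(\bar g^2)\le C/(Rn\varepsilon)$. Lemma A.1, applied to $\bar G$, gives
$$\mathbb P(Z>C_R+z)\le2\exp(-Rz^2/C)\qquad(z>0),$$
with $C$ independent of $R$. As $R$ is arbitrary, $z^{-2}\log\mathbb P(Z>z)\to-\infty$. ∎
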